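# The Exact List-Size Exponent of Polar-like Decoding for Reed–Muller Codes, with Lower Bounds for Other Symmetric Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivanov and Urbanke showed that successive cancellation list decoding of Reed–Muller and extended BCH codes needs an exponential list when the rate exceeds the capacity of the 'XOR' channel. We find the exact exponent for Reed–Muller codes. On a binary memoryless symmetric channel $W$, at length $n$ and limiting rate $0<R<I(W)$, the list size needed for reliable decoding is $2^{n(E(R,W)+o(1))}$, where $E$ is the Legendre transform of the cumulative capacity of the synthetic channels. On a noisy channel, $E$ is positive at every positive rate and strictly exceeds the earlier exponent.

We also prove that $E$ is a lower bound for all affine-invariant codes of limiting rate $R$, including extended BCH codes, under each of the $n!$ orderings of the coordinates. With any smaller exponent the probability of success is exponentially small, so a subexponential number of permutations does not help. The lower bound extends to two classes of codes whose partial symmetry grows with the length.

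**Index Terms:** Reed–Muller codes, BCH codes, Polar codes, List decoding, Permutation decoding.

## I. Introduction

Reed–Muller (RM) and extended BCH (eBCH) codes owe much of their strength to symmetry. Both achieve capacity on the erasure channel [3], and RM codes do so on every binary memoryless symmetric (BMS) channel [4]–[6]. These results assume optimal decoding.

A standard way to approach maximum likelihood (ML) performance is the recursive list algorithm of Dumer and Shabunov [7], known for polar codes [8] as successive cancellation list (SCL) decoding [9]. With dynamic frozen symbols it applies to any linear code of length $n=2^m$ [10]. One can also run it on several permutations of the received word [7], [11], or search for an ordering of the coordinates that suits it [12], [13].

Ivanov and Urbanke [1] showed that symmetry works against this algorithm. If many partial derivatives of a rate-$R$ code share the smallest dimension, their rate is at least $R-o(1)$. One derivative, of length $n/2$, has to be decoded over the 'XOR' channel $W^{(-)}$. The list size $L$ must therefore satisfy
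$$\tfrac1n\log_2 L\ \ge\ \tfrac12\big(R-I(W^{(-)})\big)-o(1).\tag{1}$$
This bound is void for $R\le I(W^{(-)})$ and comes with no matching upper bound. The same authors conjectured that permutation decoding is also inefficient for long codes, and later used their method to limit the automorphisms of polar codes [2]. Coşkun and Pfister [14] related the list size to a conditional entropy. They bounded this entropy from below by assuming that frozen bits remove as much uncertainty as possible, and from above by assuming that they remove none.

In this paper, we replace the right side of (1) by a quantity $E(R,W)$ that is strictly larger, and positive, whenever $R>0$ and $I(W)<1$. It is a lower bound for every affine-invariant code in every ordering of the coordinates (Theorem 1). For RM codes in the standard ordering, any larger exponent gives ML performance up to an exponentially small term (Theorem 2). So $E$ is the exact exponent for RM codes below capacity, and no affine-invariant code or reordering does better. The lower bound also covers permutation decoding, which confirms the conjecture of [1] asymptotically for these codes. Theorems 3 and 4 give extensions to partial symmetry. For eBCH codes we prove only the lower bound.

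Two observations drive the proofs. First, an affine-invariant code is almost closed under multiplication by a function that separates all coordinates, and this property survives any reordering. Second, the worst ambiguity that the decoder of an RM code can face is described by a cyclic code of length $2^s$, and such codes form a single chain.

## II. Background

We write $[n]=\{0,\dots,n-1\}$ and identify an integer $i=\sum_l i_l2^l$ with its vector of digits. Logarithms are to base 2, and $h_2$ is the binary entropy function. Codes are binary and linear, of length $n=2^m$ and dimension $k$.

Throughout, $W$ is a BMS channel of capacity $I(W)$. It is *noisy* if $I(W)<1$. We denote its output symmetry by $y\mapsto y\oplus1$. The received word is then $\mathbf Y=\mathbf N\oplus\mathbf X$, where $\mathbf N$ has independent identically distributed (i.i.d.) entries and is independent of the input $\mathbf X$. Error probabilities refer to a uniformly chosen codeword.

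### A. Boolean functions and tail codes

A word of length $2^m$ is the table of a Boolean function of $x_0,\dots,x_{m-1}$. Let $\mathbf g_i$ be row $i$ of $\mathbf G_m=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes m}$. As a function,
$$\mathbf g_i=\prod_{l:\,i_l=0}(1+x_l).\tag{2}$$
By Lucas' theorem, $\mathbf g_i$ is also the coefficient vector of $(1+z)^i$. The *tail codes* are
$$\mathcal T_i=\operatorname{span}\{\mathbf g_i,\dots,\mathbf g_{n-1}\},\qquad 0\le i\le n.$$
Fixing $u_0,\dots,u_{i-1}$ in $\mathbf x=\mathbf u\mathbf G_m$ is the same as fixing the coset $\mathbf x+\mathcal T_i$.

Given $s\le m$, we always put $b=2^s$ and $n'=n/b$. We call $x_{m-s},\dots,x_{m-1}$ the $s$ *leading variables*. Fixing the other variables selects a *block* of $b$ coordinates, and there are $n'$ blocks. Let $\mathcal K_j$, $0\le j\le b$, be the tail codes of length $b$. We use three facts.

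- **(T1)** The codes $\mathcal K_j$ are exactly the cyclic codes of length $b$. Indeed, $z^b+1=(1+z)^b$, so the ideals of $\mathbb F_2[z]/(z^b+1)$ are generated by the powers of $1+z$ (cf. [19]).
- **(T2)** Each $\mathcal K_j$ is invariant under translations of $\mathbb F_2^s$. Indeed, by (2) a translation changes a row only by adding later rows.
- **(T3)** A word lies in $\mathcal T_{jn'}$ if and only if each of its blocks lies in $\mathcal K_j$. This follows from $\mathbf G_m=\mathbf G_s\otimes\mathbf G_{m-s}$.

### B. Codes and their symmetries

The code $\mathrm{RM}(r,m)$ consists of the functions of degree at most $r$. Let $\rho(r,m)$ be its rate. Since $2^{-m}\binom mr\le m^{-1/2}$,
$$0\le\rho(r,m)-\rho(r,m+1)\le m^{-1/2},\qquad 0\le\rho(r,m)-\rho(r-1,m)\le m^{-1/2}.\tag{3}$$

A code is *affine-invariant* if its coordinates are labelled by the field $\mathbb F_n$ and all maps $x\mapsto \alpha x+\beta$, $\alpha\ne0$, preserve it. RM and eBCH codes have such labellings [20].

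Following [1], a code is *$t$-symmetric* if $t$ of its $m$ partial derivative codes have the same dimension and the others have larger dimensions. It is *fully symmetric* if $t=m$. A *monomial code* is spanned by monomials $x^{\mathbf v}$, $\mathbf v\in M$. We call a subset of $\{0,1\}^m$ a *down-set* if it is closed under changing ones to zeros.

**Lemma 1.** *Let $A\subseteq\{0,1\}^m$ be a down-set. Let $B_l$ be the number of $\mathbf v\in A$ with $v_l=0$ and $\mathbf v+\mathbf e_l\notin A$. If $t$ of the numbers $B_l$ are equal, their common value is at most $n/(2\sqrt t)$.*

*Proof.* We have $B_l=\sum_{\mathbf v\in A}(-1)^{v_l}$. Let $S(\mathbf v)$ be the sum of $(-1)^{v_l}$ over the $t$ indices. On the whole cube, $S$ has mean $0$ and mean square $t$. Hence $\sum_{\mathbf v\in A}S(\mathbf v)\le\frac12\sum_{\mathbf v}|S(\mathbf v)|\le n\sqrt t/2$. ∎

### C. List and permutation decoding

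The metric of a set $S$ of words is $Z_{\mathbf y}(S)=\sum_{\mathbf x\in S}W^n(\mathbf y|\mathbf x)$. The SCL decoder for $\mathcal C$ starts from the list $\mathcal L_0=\{\mathcal T_0\}$. At step $i$, its candidates are the cosets of $\mathcal T_i$ that meet $\mathcal C$ and lie in a member of $\mathcal L_{i-1}$. It keeps in $\mathcal L_i$ the $L$ candidates of largest metric, or all of them if there are fewer, and breaks ties in a fixed order. It returns the most likely word of $\mathcal L_n$. This description includes dynamic frozen symbols.

Our lower bounds hold for a wider class of algorithms.

**Definition 1.** A *successive decoder with list size $L$* forms, for each $i$, a list $\mathcal L_i(\mathbf y)$ of at most $L$ cosets of $\mathcal T_i$ such that
$$\mathcal L_i(\mathbf y\oplus\boldsymbol\tau)=\mathcal L_i(\mathbf y)\quad\text{for all }\boldsymbol\tau\in\mathcal T_i.\tag{4}$$
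Its output lies in a member of every $\mathcal L_i(\mathbf y)$.

Condition (4) says that the decoder does not use future frozen symbols. SCL satisfies it, because the shift by $\boldsymbol\tau$ changes no metric up to step $i$. The same is true for any other pruning rule based on these metrics, and with a maximum in place of the sum in $Z_{\mathbf y}$.

A *permutation decoder* has $P$ branches. Each branch applies a fixed permutation to $\mathbf y$, runs a successive decoder for the permuted code, and undoes the permutation. One of the $P$ results is then selected by an arbitrary rule.

### D. Decoding efficiency

Let $W_{s,l}$, $l\in[b]$, be the synthetic channel $u_l\mapsto(\mathbf y,u_0,\dots,u_{l-1})$ at length $b$. It arises from $W$ by applying the polar transforms $(-)$ and $(+)$ according to the digits $0$ and $1$ of $l$, most significant digit first. Recall that $I(W^{(-)})+I(W^{(+)})=2I(W)$, that $W^{(-)}$ is degraded with respect to $W^{(+)}$, and that both transforms preserve degradation [8], [21]. Put
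$$F_W(j/b)=\frac1b\sum_{l<j}I(W_{s,l}).$$
By conservation of capacity, this depends only on the ratio $j/b$. It extends to a nondecreasing 1-Lipschitz function on $[0,1]$.

**Definition 2.** The *list-size exponent* is
$$E(R,W)=\max_{0\le\alpha\le1}\big(R\alpha-F_W(\alpha)\big).\tag{5}$$

The function $E$ is 1-Lipschitz in $R$. Restricting $\alpha$ to multiples of $2^{-s}$ changes the maximum by at most $2^{-s}$. The choice $\alpha=1/2$ gives the exponent in (1).

**Proposition 1.** *If $W$ is noisy and $R>0$, then $E(R,W)>\max\{0,\frac12(R-I(W^{(-)}))\}$.*

*Proof.* Let $q(W)=\mathbb E\big[\mathbb E[(-1)^X|Y]^2\big]$ for a uniform input bit $X$. Then $I(W)\le q(W)<1$ and $q(W^{(-)})=q(W)^2$. Hence $I(W_{s,0})\to0$ as $s\to\infty$. The same holds for $W^{(+)}$, which is also noisy. Take $\alpha=2^{-s}$ and $\alpha=\frac12+2^{-s-1}$ in (5), with $s$ large. ∎

**Example 1.** Take $R=1/2$ and the erasure channel with erasure probability $1/4$. Here $I(W^{(-)})=9/16$, so (1) says nothing. However, $I(W_{3,0})<0.1002$ and $I(W_{4,2})<0.2838$, so $\alpha=3/16$ gives $E(R,W)>0.063$.

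The next two propositions reduce our task to estimating a dimension and an entropy. The number of information symbols among the first $i$ is
$$k_i(\mathcal C)=\dim\big((\mathcal C+\mathcal T_i)/\mathcal T_i\big)=k-\dim(\mathcal C\cap\mathcal T_i).$$
In particular, $k_{n/2}$ is the dimension of the derivative studied in [1].

**Proposition 2.** *Suppose that the codes $\mathcal C_m$ satisfy*
$$\liminf_{m\to\infty}\frac{k_{jn'}(\mathcal C_m)}n\ge\frac{Rj}b\qquad\text{for every fixed }s\text{ and }0\le j\le b.\tag{6}$$
*For each $\varepsilon>0$ there is $c=c(R,W,\varepsilon)>0$ such that, for large $m$, every successive decoder with $L\le2^{n(E(R,W)-\varepsilon)}$ succeeds with probability at most $2^{-cn}$.*

*Proof.* Fix $s$ and $j$ with $Rj/b-F_W(j/b)\ge E(R,W)-\varepsilon/4$, and put $i=jn'$. For large $m$ we have $k_i\ge n(Rj/b-\varepsilon/4)$. The coset $\xi=\mathbf X+\mathcal T_i$ is uniform over $2^{k_i}$ values, and success requires $\xi\in\mathcal L_i(\mathbf Y)$. By (4), the probability of this event is unchanged if we add an independent uniform word of $\mathcal T_i$ to $\mathbf X$. We do so.

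By (T3), $\xi$ is a tuple of cosets $\xi_a$ of $\mathcal K_j$, one for each block. Given $\xi$, the output blocks $\mathbf Y_a$ are now independent, with densities
$$p(\mathbf y|\xi_a)=|\mathcal K_j|^{-1}\sum_{\mathbf x\in\xi_a}W^b(\mathbf y|\mathbf x).$$
Let $\bar p$ be the average of these densities over all $2^j$ cosets. By channel symmetry, the variables $\log\big(p(\mathbf Y_a|\xi_a)/\bar p(\mathbf Y_a)\big)$ are i.i.d. They are at most $j$, and by the chain rule their mean is $bF_W(j/b)$. By the Chernoff bound, their sum exceeds $\Lambda=n(F_W(j/b)+\varepsilon/4)$ with probability exponentially small in $n$.

The probability that the sum is at most $\Lambda$ and $\xi\in\mathcal L_i(\mathbf Y)$ is at most
$$2^{-k_i}\int|\mathcal L_i(\mathbf y)|\,2^{\Lambda}\prod_a\bar p(\mathbf y_a)\,d\mathbf y\ \le\ L\,2^{\Lambda-k_i}\ \le\ 2^{-\varepsilon n/4}.\qquad∎$$

For a code $\mathcal B$, let
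$$D_i(\mathcal B,W)=H(\mathbf X+\mathcal T_i\mid\mathbf Y),\qquad\mathbf X\text{ uniform on }\mathcal B+\mathcal T_i.$$
This is the entropy of Coşkun and Pfister, who showed that it bounds the mean logarithm of the rank of the correct path [14, Theorem 1]. The expression maximized in (5) is the limiting form of their lower bound [14, (6a)] when information symbols are evenly spread. We need a version of their rank bound that holds at all steps at once, with high probability.

For $0<\theta<1/2$, let $W_\theta$ be $W$ followed by the map $y\mapsto y\oplus1$, applied with probability $\theta$. Then $I(W)-I(W_\theta)\le h_2(\theta)$. By degradation, $F_W-F_{W_\theta}$ is nondecreasing, so
$$E(R,W_\theta)\le E(R,W)+h_2(\theta).\tag{7}$$

**Proposition 3.** *Let $\mathcal C\subseteq\mathcal B$, $\delta>0$, and*
$$\log L\ge\max_{j\in[b]}D_{jn'}(\mathcal B,W_\theta)+n'+2\delta n.$$
*Then the block error probabilities of $\mathcal C$ on $W$ satisfy*
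$$P_{\rm SCL}\le P_{\rm ML}+b\Big(2^{-\delta n}+e^{-\delta^2n/(8\log^2\theta)}\Big).$$

*Proof.* For $j\in[b]$ put $\mathcal J=\mathcal B+\mathcal T_{jn'}$, $\mathcal T=\mathcal T_{(j+1)n'}$, and
$$\pi_j=Z_{\mathbf Y}(\mathbf X+\mathcal T)/Z_{\mathbf Y}(\mathcal J).$$
At a step $i$ with $jn'<i\le(j+1)n'$, the candidates are disjoint subsets of $\mathcal J$, and the correct coset contains $\mathbf X+\mathcal T$. So at most $1/\pi_j$ candidates have a metric at least that of the correct coset. If $1/\pi_j\le L$ for all $j$, then $\mathbf X$ survives to $\mathcal L_n$.

For any $\mathbf X\in\mathcal J$ we have $\pi_j=Z_{\mathbf N}(\mathcal T)/Z_{\mathbf N}(\mathcal J)$. To study its law, we may therefore take $\mathbf X$ uniform on $\mathcal J$. Then $\pi_j$ is the posterior probability of the correct coset of $\mathcal T$. Let $\tilde\pi_j$ be the corresponding posterior given the degraded output of $W_\theta$. Conditioning on both outputs and summing over the cosets gives $\mathbb E[\tilde\pi_j/\pi_j]\le1$. Hence $\pi_j\ge2^{-\delta n}\tilde\pi_j$ except with probability $2^{-\delta n}$. Also,
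$$\mathbb E[-\log\tilde\pi_j]\le D_{jn'}(\mathcal B,W_\theta)+n',$$
because $\mathcal T$ has codimension $n'$ in $\mathcal T_{jn'}$.

We can write $\tilde\pi_j=\sum_{\mathbf x\in\mathcal T}\prod_p\lambda_p^{x_p}\big/\sum_{\mathbf x\in\mathcal J}\prod_p\lambda_p^{x_p}$ with independent likelihood ratios $\lambda_p\in[\theta,1/\theta]$. Changing one of them changes $\log\tilde\pi_j$ by at most $4\log(1/\theta)$. By McDiarmid's inequality [22], $-\log\tilde\pi_j$ exceeds its mean by more than $\delta n$ with probability at most $e^{-\delta^2n/(8\log^2\theta)}$. A union bound over $j$ shows that $\Pr[\mathbf X\notin\mathcal L_n]$ is at most the stated error term.

Finally, the SCL output is the best estimate of $\mathbf X$ that takes values in $\mathcal L_n$. Compare it with one that agrees with the ML decision whenever that decision is in $\mathcal L_n$. This gives $P_{\rm SCL}\le P_{\rm ML}+\Pr[\mathbf X\notin\mathcal L_n]$. ∎

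## III. Fully Symmetric Codes

The main examples of fully symmetric codes in [1] are the affine-invariant codes. In this section, we prove the lower bound for all of them and show that RM codes meet it.

**Theorem 1.** *Let $\mathcal C_m$ be affine-invariant codes with rates tending to $R$, with their coordinates placed in arbitrary order. For every BMS channel $W$ and $\varepsilon>0$ there is $c=c(R,W,\varepsilon)>0$ such that, for large $m$, every successive decoder with*
$$L\le2^{n(E(R,W)-\varepsilon)}$$
*succeeds with probability at most $2^{-cn}$.*

**Theorem 2.** *Let the codes $\mathrm{RM}(r_m,m)$, in the standard order, have rates tending to $R$. For every BMS channel $W$ and $\varepsilon>0$ there is $c>0$ such that, for large $m$, SCL decoding with*
$$L\ge2^{n(E(R,W)+\varepsilon)}$$
*satisfies $P_{\rm SCL}\le P_{\rm ML}+2^{-cn}$.*

For RM codes of limiting rate $R<I(W)$ we have $P_{\rm ML}\to0$ [5], [6]. The two theorems therefore give a sharp threshold.

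**Corollary 1.** *Let $0<R<I(W)$ and $0<\delta<1$. For RM codes with rates tending to $R$, let $L_m$ be the smallest list size with $P_{\rm SCL}\le\delta$. Then*
$$\lim_{m\to\infty}\tfrac1n\log L_m=E(R,W).$$
*The limit is unchanged if $L_m$ is also minimized over all orderings of the coordinates.*

Theorem 1 applies to the most favourable ordering at each length, so it holds uniformly over orderings. A union bound over branches gives the following.

**Corollary 2.** *For the codes and list sizes of Theorem 1 and large $m$, a permutation decoder with $P$ branches succeeds with probability at most $P\,2^{-cn}$. In particular, if $R>0$, $W$ is noisy and $PL=2^{o(n)}$, its block error probability tends to one.*

The permutations need not be automorphisms. For instance, using all affine maps of $\mathbb F_2^m$ at once does not lower the exponent, since there are fewer than $2^{m^2+m}$ of them.

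### A. Proof of Theorem 1

By Proposition 2, it suffices to prove the following estimate.

**Proposition 4.** *For an affine-invariant code in any order, and all $s\le m$ and $0\le j\le b$,*
$$k_{jn'}\ge\frac jb\,k-bn\left(\frac{\lceil\log m\rceil}{2\sqrt m}+\frac1m\right).$$

We extend scalars to the algebraic closure $\overline{\mathbb F}$ of $\mathbb F_2$. This preserves the dimensions of codes and of their intersections, and we keep the same names for the extended codes. Products of vectors are taken coordinatewise.

**Lemma 2.** *Let $\boldsymbol\zeta\in\overline{\mathbb F}^{\,n}$ have distinct entries, and let $\mathcal U$ be a subspace of $\mathcal T_{jn'}$. Put $\mathcal U^+=\mathcal U+\boldsymbol\zeta\,\mathcal U+\dots+\boldsymbol\zeta^{b-1}\mathcal U$. Then*
$$b\dim\mathcal U\le(b-j)\dim\mathcal U^+.$$

*Proof.* Let $\kappa=b-j$. The case $\kappa=0$ is trivial. A nonzero multiple of $(1+z)^j$ has degree at least $j$, so a word of $\mathcal K_j$ is determined by its last $\kappa$ entries. Since $\mathcal K_j$ is cyclic, any $\kappa$ cyclically consecutive entries determine it.

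Take polynomials $P_{l,a}\in\overline{\mathbb F}[x]$ of degree less than $b$, for $l\in[\kappa]$ and $a\in\mathbb Z_b$. Define
$$\Phi:(\mathcal T_{jn'})^b\to(\overline{\mathbb F}^{\,n})^\kappa,\qquad(\mathbf f_a)_a\mapsto\Big(\sum_aP_{l,a}(\boldsymbol\zeta)\,\mathbf f_a\Big)_l.$$
By (T3), $\Phi$ is a direct sum, over the blocks, of maps $(\mathcal K_j)^b\to(\overline{\mathbb F}^{\,b})^\kappa$. Both spaces have dimension $b\kappa$. So each block has a determinant, which is a polynomial in the coefficients of the $P_{l,a}$.

None of these determinants vanishes identically. Indeed, fix a block and number its positions by $\mathbb Z_b$. By interpolation, we can make $P_{l,a}(\boldsymbol\zeta)$ equal, on this block, to the indicator of position $a+l$. Output $l$ at position $p$ is then $\mathbf f_{p-l}(p)$. The output thus lists $\mathbf f_a(a),\dots,\mathbf f_a(a+\kappa-1)$ for every $a$, and these entries determine $\mathbf f_a$ on the block.

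Since $\overline{\mathbb F}$ is infinite, one choice of coefficients makes all the determinants nonzero. For this choice $\Phi$ is injective, and it maps $\mathcal U^b$ into $(\mathcal U^+)^\kappa$. ∎

*Proof of Proposition 4.* Let $\zeta_p\in\mathbb F_n$ be the label of the coordinate placed at position $p$. We use the theorem of Kasami, Lin and Peterson [20] in its polynomial form: over $\overline{\mathbb F}$, an affine-invariant code has a basis $\{\boldsymbol\zeta^e:e\in A\}$, where $A\subseteq[n]$ is a down-set of digit vectors.

The code is binary, so its extension is closed under squaring. Hence $A$ is invariant under rotation of the digits. All the numbers $B_l$ of Lemma 1 are then equal, and so at most $n/(2\sqrt m)$.

Now regard $A$ as a set of integers. Let $\Delta$ be its number of maximal runs of consecutive elements, that is, the number of $e\in A$ with $e+1\notin A$. Put $\lambda=\lceil\log m\rceil$. At most $n2^{-\lambda}$ such $e$ have $2^\lambda\mid e+1$. Any other such $e$ ends in exactly $l$ ones, for some $l<\lambda$. Clearing these ones gives $v\in A$ with $v_l=0$ and $v+2^l=e+1\notin A$. So each $l$ accounts for at most $B_l$ values of $e$, and
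$$\Delta\le\frac{\lambda n}{2\sqrt m}+\frac nm.$$

Apply Lemma 2 to $\mathcal U=\mathcal C\cap\mathcal T_{jn'}$. The space $\mathcal U^+$ lies in the span of the vectors $\boldsymbol\zeta^{e}$ with $e\in A+[b]$. Adding $[b]$ lengthens each run by $b-1$, so $\dim\mathcal U^+\le k+b\Delta$. Therefore
$$k_{jn'}=k-\dim\mathcal U\ge k-\frac{b-j}b(k+b\Delta)\ge\frac jb\,k-b\Delta.\qquad∎$$

### B. Proof of Theorem 2: interleaved codes

We first bound the entropy of an RM code with vector symbols. Let $G$ be a $d$-dimensional binary vector space that acts on an output alphabet. Let $N$ be a random element of that alphabet, and consider the channel $v\mapsto v\cdot N$. For a subspace $V\subseteq G$, let $f(V)$ be the mutual information of this channel when the input is uniform on $V$.

**Lemma 3.** *For all $d$ and $\varepsilon>0$ there is $\mu_0(d,\varepsilon)$ with the following property. Let $\mu\ge\mu_0$ and $r\ge0$. Let $\mathbf X$ be the table of a uniformly random polynomial of degree at most $r$ in $\mu$ binary variables, with coefficients in $G$. Let $\mathbf Y$ be its output through independent uses of any channel as above. Then*
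$$2^{-\mu}H(\mathbf X|\mathbf Y)\le\max_{V\subseteq G}\big(\rho(r,\mu)\dim V-f(V)\big)+\varepsilon.$$

The method behind this lemma is known. We combine the nesting and variance argument of Reeves and Pfister [4], [15], [16] with the weak-decoding and boosting scheme of Abbe and Sandon [5]. As in the two-user result of Abdelhadi et al. [17], we decode one linear combination at a time. We include a proof because we need the bound for every $d$, and also at rates where decoding fails.

*Proof.* We use induction on $d$. The case $d=0$ is trivial.

For $\nu\le\mu$, let $S_\nu=\mathbb F_2^\nu\times\{0\}\subseteq\mathbb F_2^\mu$. The restriction of $\mathbf X$ to $S_\nu$, or to any of its cosets, is a uniform polynomial of degree at most $r$ in $\nu$ variables. For a nontrivial character $\chi:G\to\{\pm1\}$, put
$$M_\nu(\mathbf Y)=\mathbb E\big[\chi(X_0)\mid Y_p,\ p\in S_\nu\setminus\{0\}\big],\qquad q_\nu=\mathbb E\,M_\nu(\mathbf Y)^2.$$
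We claim that, for $\nu\ge1$,
$$q_\nu-q_{\nu-1}\ge\tfrac12\,q_\nu(1-q_\nu).\tag{8}$$

Write $M_\nu$ by Bayes' formula, with densities relative to a $G$-invariant measure. Linearity of the code gives $M_\nu(\mathbf Y)=\chi(X_0)M_\nu(\mathbf N)$, where $\mathbf N$ is the i.i.d. noise. Hence $M_\nu(\mathbf N)$ has mean $\mathbb E[\chi(X_0)M_\nu(\mathbf Y)]=q_\nu$ and variance $q_\nu(1-q_\nu)$. The $M_\nu(\mathbf Y)$ form a martingale, so
$$\mathbb E\big(M_\nu(\mathbf N)-M_{\nu-1}(\mathbf N)\big)^2=q_\nu-q_{\nu-1}.$$

Consider the Efron–Stein decomposition [23, Ch. 8] of $M_\nu(\mathbf N)$ into orthogonal components indexed by subsets of $S_\nu\setminus\{0\}$. The norms of the components are invariant under $\mathrm{GL}_\nu(\mathbb F_2)$, since this group preserves the code on $S_\nu$ and fixes $0$. A nonempty subset lies in a uniformly random linear hyperplane with probability at most $1/2$. So the subsets not contained in $S_{\nu-1}$ carry at least half of the variance. Their components are orthogonal to $M_{\nu-1}(\mathbf N)$, which proves (8).

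Choose $0<\eta<1/2$ with $h_2(\eta)\le\varepsilon/2$ and $2^{d+1}\eta\le\varepsilon/2$. Put $K=\lceil4/\eta\rceil$. If $\eta\le q_{\mu-K}$ and $q_\mu\le1-\eta$, then by (8) each of the last $K$ increments is at least $\eta/4$, which is impossible. So one of two cases holds.

*Case 1: some nontrivial $\chi$ has $q_\mu>1-\eta$.* The sign of $M_\mu(\mathbf Y)$ estimates $\chi(X_0)$ with error probability $(1-\mathbb E|M_\mu|)/2\le\eta$. By translation invariance, every $\chi(X_p)$ can be estimated equally well. Fano's inequality gives
$$H(\chi(\mathbf X)|\mathbf Y)\le2^\mu h_2(\eta)\le2^\mu\varepsilon/2.$$
Given $\chi(\mathbf X)$, the word $\mathbf X$ is a known shift of a uniform polynomial with coefficients in $\ker\chi$, and the shift can be undone at the output. The induction hypothesis for $\ker\chi$, with $\varepsilon/2$, bounds $H(\mathbf X|\mathbf Y,\chi(\mathbf X))$. Adding the two bounds gives the claim.

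*Case 2: every nontrivial $\chi$ has $q_\nu<\eta$, where $\nu=\mu-K$.* Let $\mathbf X',\mathbf Y'$ be the restrictions to $S_\nu$, and let $\mathbf Y'_{\sim p}$ omit position $p$. The symbol $X_0$ is uniform on $G$. Bounding relative entropy by chi-square divergence and using Parseval's identity, we get
$$I(X_0;\mathbf Y'_{\sim0})\le(\log e)\sum_{\chi\ne1}q_\nu\le2^{d+1}\eta\le\varepsilon/2.$$
The same holds at every position. By the chain rule and data processing,
$$I(\mathbf X';\mathbf Y')=\sum_{p}\big(f(G)-I(Y_p;\mathbf Y'_{<p})\big)\ge2^\nu\big(f(G)-\varepsilon/2\big).$$
Conditional entropy is subadditive over the $2^K$ cosets of $S_\nu$, so
$$2^{-\mu}H(\mathbf X|\mathbf Y)\le2^{-\nu}H(\mathbf X'|\mathbf Y')\le\rho(r,\nu)\,d-f(G)+\varepsilon/2.$$
By (3), $\rho(r,\nu)\le\rho(r,\mu)+K/\sqrt{\mu-K}$. For large $\mu$ the claim follows, with $V=G$. ∎

### C. Proof of Theorem 2: the worst subspace

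It remains to evaluate the maximum in Lemma 3 for the channels that occur in SCL decoding. We start with an inequality for the synthetic channels.

**Lemma 4.** *If $S$ consists of $w$ cyclically consecutive elements of $\mathbb Z_b$, then*
$$\sum_{l\in S}I(W_{s,l})\ge\sum_{l<w}I(W_{s,l}).$$

*Proof.* We use induction on $s$, for all $W$ at once. The case $s=0$ is trivial. Let $h=b/2$, and for $l\in[h]$ put $I_l^-=I(W_{s,l})$ and $I_l^+=I(W_{s,h+l})$. These are the synthetic capacities of $W^{(-)}$ and $W^{(+)}$ at length $h$, so $I_l^-\le I_l^+$ by degradation.

If $w\le h$, reduction modulo $h$ maps $S$ bijectively onto a cyclic interval $S'$ of $\mathbb Z_h$. The sum over $S$ is then at least $\sum_{l\in S'}I_l^-\ge\sum_{l<w}I_l^-$.

If $w>h$, every residue modulo $h$ occurs in $S$. The residues that occur twice form a cyclic interval $S'$ of length $w-h$. The sum over $S$ is then at least
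$$\sum_{l<h}I_l^-+\sum_{l\in S'}I_l^+\ \ge\ \sum_{l<h}I_l^-+\sum_{l<w-h}I_l^+.\qquad∎$$

For a subspace $J\subseteq\mathbb F_2^b$, let $\varphi(J)$ be the mutual information across $W^b$ when the input is uniform on $J$. By channel symmetry, a uniform input on a coset of $J$ gives the same value. The chain rule then yields
$$\varphi(\mathcal K_a)=\sum_{l\ge a}I(W_{s,l}).\tag{9}$$

**Lemma 5.** *For every subspace $J$ with $\mathcal K_j\subseteq J\subseteq\mathbb F_2^b$,*
$$R\,(\dim J-\dim\mathcal K_j)-\big(\varphi(J)-\varphi(\mathcal K_j)\big)\le b\,E(R,W).$$

*Proof.* We first check that $\varphi$ is submodular. Given $J$ and $J'$, let $X_0,X_1,X_2$ be independent and uniform on $J\cap J'$, on a complement of it in $J$, and on a complement of it in $J'$, respectively. Send their sum, and call the output $Y$. Then
$$\varphi(J+J')-\varphi(J)=I(X_2;Y)\le I(X_2;Y|X_1)=\varphi(J')-\varphi(J\cap J').$$

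Hence $\psi(J)=R\dim J-\varphi(J)$ satisfies $\psi(J+J')+\psi(J\cap J')\ge\psi(J)+\psi(J')$. Among the subspaces containing $\mathcal K_j$, the sum of two maximizers of $\psi$ is therefore a maximizer. So there is a unique largest maximizer $J^*$, as in the construction of the Harder–Narasimhan filtration [24].

The cyclic shift of the $b$ coordinates preserves $\psi$ and $\mathcal K_j$, so it preserves $J^*$. By (T1), $J^*=\mathcal K_a$ for some $a\le j$. Put $w=j-a$. By (9) and Lemma 4,
$$\psi(J^*)-\psi(\mathcal K_j)=Rw-\sum_{a\le l<j}I(W_{s,l})\le Rw-bF_W(w/b)\le b\,E(R,W).\qquad∎$$

*Proof of Theorem 2.* Put $\delta=\varepsilon/5$. Fix $\theta$ and $s$ with $h_2(\theta)\le\delta$ and $2^{-s}\le\delta$. Let $\mathcal B$ consist of the functions whose degree in the $m-s$ non-leading variables is at most $r_m$. It contains $\mathrm{RM}(r_m,m)$. (The same passage to an interleaved code appears in [18].) Read block by block, a word of $\mathcal B$ is a polynomial of degree at most $r_m$ in $m-s$ variables with coefficients in $\mathbb F_2^b$.

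Fix $j\in[b]$ and write $\mathbb F_2^b=G\oplus\mathcal K_j$. By (T3), a uniform word of $\mathcal B+\mathcal T_{jn'}$ is a uniform polynomial with coefficients in $G$, plus an independent uniform word of $\mathcal K_j$ in each block. The polynomial and the coset of $\mathcal T_{jn'}$ determine each other.

We are thus in the setting of Lemma 3. Here $G$ acts by $\oplus$, and $N$ is the output of $W_\theta^b$ for a uniform input from $\mathcal K_j$. With $\varphi$ computed for $W_\theta$, the chain rule gives
$$f(V)=\varphi(V+\mathcal K_j)-\varphi(\mathcal K_j).$$
Lemmas 3 and 5, followed by (3) and (7), give
$$\tfrac1nD_{jn'}(\mathcal B,W_\theta)\le E\big(\rho(r_m,m-s),W_\theta\big)+o(1)\le E(R,W)+2\delta$$
for all $j\in[b]$ and large $m$. Since $n'\le\delta n$, Proposition 3 applies whenever $\log L\ge n(E(R,W)+5\delta)$. ∎

### D. Equal derivative dimensions are not enough

Theorem 1 uses the automorphisms themselves, while (1) uses only the dimensions of the partial derivatives. Some stronger hypothesis of this kind is necessary to go below the rate $I(W^{(-)})$.

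**Example 2.** Let $\mathcal P$ be the polar code of length $n/2$ for $W^{(-)}$ that uses the synthetic channels with Bhattacharyya parameter at most $n^{-2}$. Its rate tends to $I(W^{(-)})$ [25]. By degradation and (2), it is closed under the partial derivatives $\partial_l$. Put $\sigma=x_0+\dots+x_{m-1}$ and
$$\mathcal C=\{f_0+\sigma f_1:\ f_0,f_1\in\mathcal P\},$$
where $f_0$ and $f_1$ depend on $x_0,\dots,x_{m-2}$. This code has the same rate as $\mathcal P$, and $\partial_{m-1}\mathcal C=\mathcal P$. For $l<m-1$,
$$\partial_l(f_0+\sigma f_1)=\partial_lf_0+f_1+(\sigma+1)\,\partial_lf_1.$$
This vanishes exactly when $f_1=\partial_lf_0$. So every partial derivative code has dimension $\dim\mathcal P$, and $\mathcal C$ is fully symmetric. Yet with $L=1$ the decoder recovers $f_1$ over $W^{(-)}$, and then a word of a known coset of $\mathcal P$ over the better channel $W^{(+)}$. Its error probability is at most $1/n$.

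## IV. Partially Symmetric Codes

Much less symmetry is enough to force the exponent $E(R,W)$ when the coordinates are in the standard order. Let $\Gamma$ be the group of linear parts of the affine maps of $\mathbb F_2^m$ that preserve $\mathcal C$. Let $V_s=\operatorname{span}\{\mathbf e_{m-s},\dots,\mathbf e_{m-1}\}$ be the space of leading directions.

**Definition 3.** The number $\omega_s(\mathcal C)$ is the smallest size of the $\Gamma$-orbit of a nonzero vector of $V_s$.

A doubly transitive group of affine automorphisms gives $\omega_s=n-1$. A group of variable permutations that preserves the code and acts transitively on the $t\ge s$ leading variables gives $\omega_s\ge t/s$.

**Theorem 3.** *Let the codes $\mathcal C_m$ have rates tending to $R$, and suppose that one of the following holds:*

1. *$\omega_s(\mathcal C_m)\to\infty$ for every fixed $s\ge1$;*
2. *$\mathcal C_m$ is a $t_m$-symmetric monomial code whose monomials form a down-set, and $t_m\to\infty$.*

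*Then (6) holds. Consequently, on every BMS channel $W$ and for every $\varepsilon>0$, a successive decoder with $L\le2^{n(E(R,W)-\varepsilon)}$ succeeds with probability at most $2^{-cn}$ for large $m$, where $c=c(R,W,\varepsilon)>0$.*

The growth may be arbitrarily slow. Corollary 2 carries over to branches that use automorphisms and, in case 2, to branches that use arbitrary permutations of the variables.

Let $\mathcal R(r,t)$ be the code of length $2^m$ whose words have degree at most $r$ in the $t$ leading variables. Its rate is $\rho(r,t)$. The optimal $t$-symmetric monomial codes of [1, Algorithm 1], with their target variables taken as the leading ones, lie between $\mathcal R(r-1,t)$ and $\mathcal R(r,t)$ for some $r$.

**Theorem 4.** *Suppose that $\mathcal R(r_m-1,t_m)\subseteq\mathcal C_m\subseteq\mathcal R(r_m,t_m)$, that $t_m\to\infty$, and that the rates of $\mathcal C_m$ tend to $R$. Then the conclusions of Theorems 1 and 2 both hold for $\mathcal C_m$ in the standard order.*

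### A. Proof of Theorem 3 for growing orbits

Fix $s\ge1$ and $j$, and put $g=\lfloor(\log\omega_s)/s\rfloor$, which tends to infinity.

We first choose $\gamma_0,\dots,\gamma_{g-1}\in\Gamma$ so that the sum of the spaces $\gamma_hV_s$ is direct. Suppose that $h<g$ of them are chosen, and let $S$ be the sum so far. A uniform $\gamma\in\Gamma$ sends each vector to a uniform point of its orbit. Hence
$$\Pr[\gamma V_s\cap S\ne\{0\}]\le\frac{(2^s-1)(2^{hs}-1)}{\omega_s}<1,$$
and we can choose one more.

By (T2) and (T3), a function $f$ lies in $\mathcal T_{jn'}$ if and only if, for every point $\mathbf p$, the function
$$\mathbf w\mapsto f\Big(\mathbf p+\sum_{l<s}w_l\,\mathbf e_{m-s+l}\Big)$$
lies in $\mathcal K_j$. Define $\mathcal T^{(h)}$ in the same way, using the directions $\gamma_h\mathbf e_{m-s+l}$. An automorphism with linear part $\gamma_h$ carries $\mathcal T_{jn'}$ to $\mathcal T^{(h)}$. Thus $\dim(\mathcal C\cap\mathcal T^{(h)})=\dim(\mathcal C\cap\mathcal T_{jn'})$.

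Complete these $gs$ directions to a basis of $\mathbb F_2^m$, and form the functions (2) in the new coordinates. An index $i$ then contains $g$ disjoint groups of $s$ digits, which we read as numbers $d_h(i)\in[b]$. The space $\mathcal T^{(h)}$ is spanned by the basis functions with $d_h(i)\ge j$.

Call the smallest index in the expansion of a nonzero word its *pivot*. The number of pivots of a subspace equals its dimension. Let $A$ be the set of pivots of $\mathcal C$. Every pivot of $\mathcal C\cap\mathcal T^{(h)}$ lies in $A$ and has $d_h(i)\ge j$. Averaging over $h$ gives
$$\dim(\mathcal C\cap\mathcal T_{jn'})\le\sum_{i\in A}\beta(i),\qquad\beta(i)=\tfrac1g\,\big|\{h:d_h(i)\ge j\}\big|.$$
For uniform $i\in[n]$, the variable $\beta(i)$ has mean $1-j/b$ and variance at most $1/(4g)$. By the Cauchy–Schwarz inequality, the sum is at most $(1-j/b)k+n/(2\sqrt g)$. Therefore $k_{jn'}\ge jk/b-n/(2\sqrt g)$, which gives (6). ∎

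### B. Proof of Theorem 3 for monomial codes

Let $M$ be the down-set of exponents, and let $B_l$ be as in Lemma 1. The derivative with respect to $x_l$ has dimension
$$|\{\mathbf v\in M:v_l=1\}|=(k-B_l)/2.$$
So the largest value $B$ of the $B_l$ is attained $t$ times, and $B\le n/(2\sqrt t)$.

Split $M$ into $b$ classes according to the $s$ leading digits. Two classes whose patterns differ in one digit differ in size by at most $B$. Hence every class has at least $k/b-sB$ elements.

Since $M$ is a down-set, (2) shows that the code is spanned by the rows $\mathbf g_i$ for which the digitwise complement of $i$ lies in $M$. Those with $i<jn'$ make up $j$ whole classes. Thus
$$k_{jn'}\ge\frac jb\,k-\frac{bsn}{2\sqrt t},$$
which gives (6). ∎

### C. Proof of Theorem 4

By (3), the rates of both enclosing codes tend to $R$. The smaller one is invariant under all invertible linear maps of the $t_m$ leading variables, so it satisfies (6) by Theorem 3. Enlarging a code cannot decrease $k_i$. Hence $\mathcal C_m$ satisfies (6), and Proposition 2 gives the lower bound.

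For the upper bound, take $\delta,\theta,s$ as in the proof of Theorem 2. Let $\mathcal B\supseteq\mathcal C_m$ consist of the functions of degree at most $r_m$ in $x_{m-t_m},\dots,x_{m-s-1}$. Fixing $x_0,\dots,x_{m-t_m-1}$ splits $\mathcal B$ and $\mathcal T_{jn'}$ into direct sums of $2^{m-t_m}$ copies of the codes used in that proof, at length $2^{t_m}$. The entropies of the copies add. So again $D_{jn'}(\mathcal B,W_\theta)\le n(E(R,W)+2\delta)$ for large $m$, and Proposition 3 applies. ∎

## V. Discussion

We do not know whether eBCH codes attain $E(R,W)$ in some ordering. The proof of Theorem 2 embeds the code in an interleaved RM code of nearly the same rate, and we have no such embedding for eBCH codes. It is also open whether Theorem 1, with its arbitrary orderings, holds for every doubly transitive code.

Our results are asymptotic. The error terms in Proposition 4 and in (3) decay only as powers of $\log n$, so they do not conflict with the good performance of small lists at short lengths. The lower bounds concern decoders that satisfy (4) for the $2\times2$ kernel. They do not cover other algorithms, or decoders that choose an ordering from an exponentially large family after seeing the received word.

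## VI. Conclusion

We determined the exponential growth rate of the list size that SCL decoding needs for RM codes, at every constant rate below the capacity of a BMS channel. The same rate is a lower bound for all affine-invariant codes in all orderings, and for two classes of codes with growing partial symmetry. On a noisy channel it is positive at every positive code rate. For affine-invariant codes, a subexponential number of permutations does not reduce it.
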